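# THE NUMBER OF CUTTING PLANES NEEDED TO MAKE AN ANALYTIC CENTER FEASIBLE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a strictly feasible system of linear inequalities in $m$ variables. A cutting plane method computes the exact analytic center of a bounded relaxation, or its central point for a fixed objective and barrier parameter. It then adds some of the violated inequalities, and it never drops any. We determine how many inequalities are needed when they are chosen in the best possible way. In the worst case over all systems and all initial relaxations the answer is $m^{3/2+o(1)}$, whereas $m$ inequalities suffice for vertex solutions.

The upper bound is independent of the data and of the size of the system, but its selection rule uses the whole system. The lower bound holds for every selection rule, and it also bounds the number of rounds when all violated inequalities are added at once. It uses a large initial relaxation. With $O(m)$ initial inequalities and a nonzero objective we obtain the lower bound $\Omega(m^{32/31})$.

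**Key words:** Analytic center, cutting plane, column generation, proximity measure, lower bound.

## 1 INTRODUCTION

We seek a point in the polytope

$$C:=\{y\in\Re^m:\ s_j(y):=c_j-a_j^Ty\ge 0\ \text{ for all } j\in\mathcal N\},$$

where $\mathcal N$ is finite and some point satisfies all the inequalities strictly. We are given $b\in\Re^m$ and a set $J^0\subseteq\mathcal N$ whose inequalities define a bounded region. We call these data an *instance*. For $J\supseteq J^0$, the *center* $y(J)$ is the solution of

$$\max\quad F_J(y):=b^Ty+\sum_{j\in J}\ln s_j(y).\qquad (D_J)$$

If $b=0$ this is the analytic center of the relaxation. Otherwise it is a point on the dual central path, with the barrier parameter absorbed into $b$. We study the following method.

**Algorithm 1.1**

1. Set $J:=J^0$.
2. If $y(J)\in C$, STOP.
3. Add to $J$ a nonempty set of inequalities violated by $y(J)$, and return to Step 2.

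Andersen, Mitchell, Roos and Terlaky (1999) analyze a method that queries approximate analytic centers. They obtain a bound of order $m^2/\epsilon^2$ on the number of cuts when $C$ lies in the unit box and contains a ball of radius $\epsilon$. In their implementation the inequalities come from an explicit list, and both $J^0$ and the choice in Step 3 are left to the user. Their final relaxations never had more than about $11m$ columns, and smaller batches did not reduce this number significantly.

Algorithm 1.1 combines the centers of their analysis, computed exactly, with the selection step of their implementation. We ask how far the bound can be improved by a good selection. Let $N(m)$ be the least number such that every instance in dimension $m$ has *some* run of Algorithm 1.1 that adds at most $N(m)$ inequalities. We prove that

$$N(m)=m^{3/2+o(1)}.$$

Thus a good selection removes $\epsilon$ from the bound and lowers the exponent of $m$ to $3/2$. No selection achieves a smaller exponent for all initial relaxations.

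Earlier bounds for analytic center methods depend on $\epsilon$. The fully polynomial bound is due to Goffin *et al.* (1996), building on Nesterov (1995). It was extended to multiple cuts by Ye (1997) and to deep cuts by Goffin and Vial (1999). Atkinson and Vaidya (1995) obtained a bound polynomial in $m$ and $\ln(1/\epsilon)$ by dropping constraints. The column generation analyses of Ye (1992) and den Hertog *et al.* (1992) treat the final number of constraints as a parameter. The lower bound of Nemirovski and Yudin (1983) rests on the method's ignorance of $C$, so it does not apply here. The closest result we know is the observation behind the algorithm of Clarkson (1995). If the lexicographically optimal vertex of a relaxation is infeasible, then it violates one of the $m$ constraints of a fixed optimal basis. With vertices, therefore, $m$ well chosen constraints suffice, and adding all violated constraints takes at most $m$ rounds. Both statements fail for centers by a polynomial factor.

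Our main tool is the proximity measure $\delta$ that Andersen *et al.* brought into the analysis of cutting plane methods. They apply it across one cut, and we apply it across every interval of cuts.

In §2 we give the selection rule and two inequalities that it satisfies. The upper bound is proved in §3. In §4 we construct a slack matrix of low rank, and in §5 we turn it into an instance and prove the lower bounds. Conclusions are in §6.

**Notation:** We write $\psi(x):=e^x+e^{-x}-2$. This function is even and convex, and $\psi(x)\ge x^2$.

## 2 A SELECTION RULE AND THE PROXIMITY MEASURE

Let $z(J)$ be the maximizer of $F_J$ over $C$.

**Lemma 2.1** *If $y(J)\notin C$, then some $j\notin J$ has $s_j(z(J))=0$ and $s_j(y(J))<0$.*

**Proof:** Otherwise every inequality active at $z(J)$ holds at $y(J)$. A short step from $z(J)$ towards $y(J)$ then stays in $C$ and increases $F_J$. □

Our rule adds one such inequality in Step 3. It is not a practical rule, since finding $z(J)$ is at least as hard as the original problem.

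Suppose that the rule adds $n$ inequalities, and number them $1,\dots,n$ in order. Put

$$z_k:=z(J^0\cup\{1,\dots,k\}),\qquad S_{jk}:=s_j(z_k)\qquad(1\le j\le n,\ 0\le k\le n).$$

Then $S_{jk}\ge0$, $S_{j,j-1}=0$, and $S_{jk}>0$ for $j\le k$. Scaling an inequality changes no center, so we assume $S_{jj}=1$.

**Lemma 2.2** *For $0\le k<l\le n$,*

$$\sum_{j\le k}\Big(\frac{S_{jl}}{S_{jk}}+\frac{S_{jk}}{S_{jl}}-2\Big)+\sum_{k<j\le l}\frac{S_{jk}}{S_{jl}}\le l-k,\tag{2.1}$$

$$\sum_{k<j\le l}\ln S_{jl}\le l-k.\tag{2.2}$$

**Proof:** Let $f:=F_{J^0}$. The optimality of $z_k$ over $C$ and the concavity of $f$ give, for any two indices $k$ and $l$,

$$f(z_l)-f(z_k)+\sum_{j\le k}(S_{jl}/S_{jk}-1)\le0.\tag{2.3}$$

Adding (2.3) to the same inequality with $k$ and $l$ exchanged gives (2.1).

Let $\phi_k:=f(z_k)+\sum_{j\le k}\ln S_{jk}$. Since $S_{kk}=1$, the optimality of $z_{k-1}$ gives $\phi_k\le\phi_{k-1}$. In the exchanged form of (2.3), use $\rho-1\ge\ln\rho$ for $j\le k$ and $\rho-1\ge-1$ for the other terms. This gives $\phi_k-\phi_l+\sum_{k<j\le l}\ln S_{jl}\le l-k$, and (2.2) follows. □

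The first sum in (2.1) is $4\delta^2$, where $\delta=\frac12\|u-u^{-1}\|$ and $u_j=\sqrt{x_js_j}$, evaluated at $x_j=1/S_{jk}$ and $s_j=S_{jl}$. Taking $j$ as an endpoint of the interval in (2.1), we also get

$$S_{jk}\le n+2\ \text{ for all } j,k,\qquad S_{jk}\ge1/(n+2)\ \text{ for } j\le k.\tag{2.4}$$

## 3 THE UPPER BOUND

Fix $0<\eta<1/20$. In this section $n$ is large in terms of $\eta$, and implied constants may depend on $\eta$. The proof has three steps.

- A constant fraction of the slacks, suitably averaged over time, stay below about $n^{1/6}$ at all ages beyond $n^{1/3}$.
- On a large set of indices, the averaging can be removed.
- A sample of about $n^{2/3}$ of these indices gives a matrix whose rank is nearly full. This rank is at most $m$.

### 3.1 The growth of a slack

For real $t\ge j$, let $x_j(t):=\ln S_{j,\min(\lfloor t\rfloor,n)}$. Let $\nu(t,t')$ count the integers in $(t,t']\cap[1,n]$. By Lemma 2.2, for all real $t<t'$,

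$$\sum_{j\le t}\psi(x_j(t')-x_j(t))\le\nu(t,t'),\qquad\sum_{t<j\le t'}x_j(t')\le\nu(t,t').\tag{3.1}$$

Write $X_j(a):=x_j(j+a)$, and let $\mathbb E$ denote the average over $j=1,\dots,n$. Put $t'=t+\Delta$ in (3.1) and integrate over $t$. For every $\Delta>0$ we obtain

$$\mathbb E\int_0^\infty\psi(X_j(a+\Delta)-X_j(a))\,da\le\Delta,\qquad\mathbb E\int_0^\Delta X_j(a)\,da\le\Delta.\tag{3.2}$$

Let $D$ be the power of two in $[n^{1/3},2n^{1/3})$, and let $I:=[\ln D,\ln n]$.

**Lemma 3.1** *There are $h_0=h_0(\eta)$ and $h\in[1/h_0,h_0]$ such that the functions*

$$Y_j(p):=\frac1h\int_p^{p+h}X_j(e^q)\,dq$$

*satisfy $\max_I Y_j\le(\frac16+\eta)\ln n$ for at least $\eta n/2$ indices $j$.*

**Proof:** We have

$$\int_0^\infty\frac{\psi(h/2)}{\psi(h)}\,dh=\int_0^\infty\frac{dh}{4\cosh^2(h/4)}=1.$$

Put $\gamma:=\frac12+\eta$ and choose $h_0$ with $\int_{1/h_0}^{h_0}\psi(\gamma h)/\psi(h)\,dh>1$.

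Divide the first inequality in (3.2) by $\Delta^2$ and integrate over $(e^{1/h_0}-1)D\le\Delta\le(e^{h_0}-1)n$. Substitute $a=e^p$ and $a+\Delta=e^{p+h}$, so that $da\,d\Delta/\Delta^2=dp\,dh/\psi(h)$. This gives

$$\int_{1/h_0}^{h_0}\frac{1}{\psi(h)}\,\mathbb E\int_I\psi\big(X_j(e^{p+h})-X_j(e^p)\big)\,dp\,dh\le|I|+O(1).$$

Hence, for some $h$, the inner average is at most $|I|\psi(\gamma h)$. By Jensen's inequality, $\mathbb E\int_I|Y_j'|\le\gamma|I|$ for this $h$.

Next we bound the values at the endpoints. We have $\mathbb E\,Y_j(\ln n)=\mathbb E\,x_j(n)\le1$ by (2.2). The number $Y_j(\ln D)$ is the mean of $X_j(a)$, where $a\in[D,e^hD]$ has density at most $1/(hD)$. Let $a'$ be independent and uniform on $[0,D]$. By (3.2), the mean of $\psi(X_j(a)-X_j(a'))$ over $j,a,a'$ is $O(1)$, and the mean of $X_j(a')$ is at most 1. So $\mathbb E\,Y_j(\ln D)\le O(1)$.

Now $2\max_IY_j\le Y_j(\ln D)+Y_j(\ln n)+\int_I|Y_j'|$. Therefore

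$$\mathbb E\max_IY_j\le\Big(\frac16+\frac\eta3\Big)\ln n+O(1).$$

Also $Y_j\ge-\ln(n+2)$ by (2.4). So the fraction of indices satisfying the stated bound is at least $\frac{2\eta/3}{7/6+\eta}-o(1)\ge\eta/2$. □

### 3.2 Removing the averaging

**Lemma 3.2** *There is a set $T\subseteq\{1,\dots,n\}$ with $|T|\ge n/(\ln n)^{O(1)}$ such that*

$$S_{jk},\ S_{j,k-1}\le R:=n^{1/6+5\eta}\qquad\text{whenever } j,k\in T \text{ and } k-j\ge D.$$

**Proof:** Let $\omega$ be the power of two in $[n^\eta,2n^\eta)$ and put $W_i:=D\omega^i$. Let $r$ be the largest index with $W_r\le n$, so $r\le1/\eta$. For $0\le i\le r$, the *cells* of level $i$ are the intervals $(t,t+W_i]$, where $0\le t<n$ and $W_i$ divides $t$. There are at most $2n/W_i$ of them.

Call such a cell *unsteady for $j$* if $j\le t$ and $|x_j(k)-x_j(t)|>1$ for some integer $k$ in the cell. We use the dyadic argument of Rademacher and Menshov. The interval $(t,k]$ is a disjoint union of at most $1+\log_2n$ dyadic subintervals of the cell. The lengths of all dyadic subintervals add up to at most $(1+\log_2n)W_i$. The Cauchy–Schwarz inequality and (3.1) give

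$$\sum_{j\le t}\max_k\,(x_j(k)-x_j(t))^2\le(1+\log_2n)^2W_i.$$

Summing over the cells shows that all but $o(n)$ indices $j$ have at most $\ln^3n$ unsteady cells.

Next consider the pairs $(j,t)$ in which $t$ is the left endpoint of a cell of level $i$ and $j\le t\le j+W_{i+1}$. The number $Y_j(\ln W_i)$ is a mean of $x_j(t')$, where $t'\in[j,j+W_{i+1}]$ has density at most $1/(hW_i)$. By Jensen's inequality and (3.1),

$$\sum_{(j,t)}\psi\big(x_j(t)-Y_j(\ln W_i)\big)\le\sum_t\frac1{hW_i}\int_{|t'-t|\le W_{i+1}}(W_{i+1}+1)\,dt'=O(n\omega^2).$$

So all but $O(n/\omega)$ indices $j$ satisfy

$$x_j(t)\le Y_j(\ln W_i)+3\ln\omega\qquad\text{for all such } i \text{ and } t.\tag{3.3}$$

At least $\eta n/3$ indices have both properties and also satisfy the bound of Lemma 3.1. Mark each cell independently with probability $\pi:=1/(2\ln^3n)$. Put one of these indices $j$ into $T$ if all the cells containing $j$ are marked and no cell unsteady for $j$ is marked. These two families of cells are disjoint, so the probability is at least $\pi^{r+1}/2$. Some outcome therefore gives a set $T$ of the stated size.

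Let $j,k\in T$ with $k-j\ge D$. Let $i$ be the highest level at which they lie in different cells. The cell $(t,t+W_i]$ containing $k$ has $j\le t\le j+W_{i+1}$. It is marked, so it is not unsteady for $j$. Hence $x_j(k)$ and $x_j(k-1)$ are at most $x_j(t)+1$. By (3.3) this is at most $\ln R$. □

### 3.3 A bound on the rank

The proof of the theorem ends with a standard determinant estimate, of the kind used by Nesterov (1995) and Goffin *et al.* (1996).

**Theorem 3.1** *On every instance in dimension $m$, the rule of §2 adds at most $m^{3/2+o(1)}$ inequalities, where the $o(1)$ term depends only on $m$.*

**Proof:** The matrix $E_{jk}:=S_{jk}-S_{j,k-1}=a_j^T(z_{k-1}-z_k)$ has rank at most $m$ and unit diagonal. Its entries are at most $n+2$ in absolute value. By (2.1) for the pair $(k-1,k)$ and Lemma 3.2,

$$\sum_{j\in T,\ j\le k-D}E_{jk}^2\le R^2\qquad\text{for } k\in T.$$

Sample each element of $T$ independently with probability $1/(4R^2)$. Discard a sampled $k$ if another sampled index lies in $(k-D,k)$, or if the sampled part of the sum above exceeds 1. Each event has probability at most $1/4$. So there is a set $T'$ with $|T'|\ge|T|/(8R^2)$ and

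$$\sum_{j\in T',\ j<k}E_{jk}^2\le1\qquad\text{for } k\in T'.$$

Let $d\le\min(m,n)$ be the rank of $E$. Express every row in terms of $d$ rows of maximal volume. By Cramer's rule, $E_{jk}=\xi_j^T\zeta_k$ with $\xi_j,\zeta_k\in\Re^d$, $\|\xi_j\|_\infty\le1$ and $\|\zeta_k\|_\infty\le n+2$. Put

$$\lambda:=\frac1{d(n+2)^2},\qquad V_k:=\lambda I_d+\sum_{j\in T',\,j<k}\xi_j\xi_j^T.$$

For $k\in T'$ we have $\zeta_k^TV_k\zeta_k\le2$ and $\xi_k^T\zeta_k=1$. Hence $\xi_k^TV_k^{-1}\xi_k\ge1/2$, so each element of $T'$ multiplies the determinant by at least $3/2$. The final trace is at most $d(\lambda+n)$. It follows that $(3/2)^{|T'|}\le(1+n/\lambda)^d$, and so $|T'|=O(m\ln n)$.

Thus $n^{2/3-11\eta}\le m$ whenever $n$ is large in terms of $\eta$. Since $\eta$ can be taken arbitrarily small, the theorem follows. □

## 4 A SLACK MATRIX OF LOW RANK

The proof of Lemma 3.1 suggests how an extremal instance should behave. Half of the slacks should grow like the square root of their age until age $n^{1/3}$, and then decay at the same rate. The other half should be their reciprocals. Each slack is then large over some range of ages, and during that range its coordinates can be used again by other inequalities.

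Let $w$ and $A$ be powers of two, and put

$$Q:=w^4,\quad M:=QA^3,\quad L:=\ln M,\quad\gamma:=\tfrac12-\tfrac1L,\quad\alpha:=L^{-2},\quad\Lambda:=L^6.$$

We assume that $M$ is large and that $w\ge L^{32}$. Implied constants are now absolute. Rows are indexed by $j=1,\dots,M$ and columns by $k,l=0,\dots,M$. We always write $\Delta:=|k-l|$.

### 4.1 The ideal slacks

For real $q$ define

$$B(q):=\gamma\ln\min\Big\{1+\frac{|q|}Q,\ \frac{A^2}{1+|q|/Q}\Big\}.$$

Each row has a profile $U$, a spacing $g$ and a window length $H$, which depend only on its parity:

$$\begin{array}{llll} j\text{ even:}&U:=e^{B},&g:=Q,&H:=QA,\\ j\text{ odd:}&U:=e^{-B},&g:=QA^2,&H:=M.\end{array}$$

In both cases $gM/H=QA^2$. The definitions, together with $(2M)^{1/L}\le e^2$, give

$$|B(q)-B(q')|\le\gamma\ln\Big(1+\frac{|q-q'|}{Q+\min(|q|,|q'|)}\Big),\tag{4.1}$$

$$U(q)\le\sqrt{1+|q|/g}\ \text{ for all } q,\qquad U(q)=\Omega\big(\sqrt{|q|/g}\,\big)\ \text{ for } g\le|q|\le2H.\tag{4.2}$$

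Let $V(q):=U(q)$ for $q\ge0$ and $V(q):=\alpha U(q)$ for $q<0$. The ideal slack matrix is $P_{jl}:=V(l-j)$.

**Lemma 4.1** *Let $k\ne l$ and $\rho_j:=P_{jl}/P_{jk}$. Then*

$$\sum_{j\le k}(\rho_j-1)\le\frac{l-k}2-\frac\Delta L+O(\alpha\Delta),\tag{4.3}$$

$$\sum_{j\le k}(\rho_j-1)^2=O(L\Delta),\qquad\sum_{j\le M}(\rho_j-1)^2=O(L^5\Delta).\tag{4.4}$$

**Proof:** For $j\le\min(k,l)$, put $q:=\min(k,l)-j$ and $f(q):=B(q+\Delta)-B(q)$. Then $\rho_j=\cosh f(q)\pm\sinh f(q)$, and the sign alternates with $j$.

The function $f$ decreases on $[0,Q(A-1)]$ and increases afterwards, and $|\sinh f|\le\Delta/Q$ by (4.1). So the alternating terms sum to $O(\Delta/Q)$. For the other terms, use (4.1) and the inequality $\cosh(2\gamma x)-1\le4\gamma^2(\cosh x-1)$. This gives

$$\sum_{q\ge0}(\cosh f(q)-1)\le4\gamma^2\int_0^\infty\Big(\frac{2t+\Delta}{2\sqrt{t(t+\Delta)}}-1\Big)dt=2\gamma^2\Delta\le\frac\Delta2-\frac\Delta L.$$

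This proves (4.3) for $l>k$.

Let $\tau_j:=\Delta/(Q+\min(|k-j|,|l-j|))$. If $l<k$, the $\Delta$ remaining terms have $\rho_j\le\alpha\sqrt{1+\tau_j}$. They contribute $-\Delta+O(\alpha\Delta)$, which proves (4.3) in this case.

By (4.1), $(U(l-j)/U(k-j)-1)^2\le\tau_j$, and $\sum_j\tau_j=O(L\Delta)$. The number $\rho_j$ equals this ratio of values of $U$, except for $\Delta$ indices. For those it carries a factor $\alpha$ if $j\le k$, and a factor $1/\alpha$ if $j>k$. This gives (4.4). □

### 4.2 Reducing the rank

Call a matrix $\zeta$ *small* if $|\zeta_{jl}|=O(\alpha)$ and $\sum_j(\zeta_{jl}-\zeta_{jk})^2=O(\alpha^2\Delta)$ for all indices.

**Lemma 4.2** *There is a matrix $\hat P$ of rank $O(LQ^3A^2)$ such that $\hat P_{jl}=P_{jl}\exp(\hat\zeta_{jl})$, where $\hat\zeta$ is small.*

**Proof:** Put $\ell_\nu:=2^\nu Q$ for $\nu\ge0$. Let $\chi_\nu$ be the even piecewise linear function that equals 1 at $\ell_\nu$ and 0 at the other points $\ell_{\nu'}$, and is constant on $[0,\ell_0]$. Put $V_\nu:=\chi_\nu V$. On $[-M,M]$, the function $V$ is the sum of the first $O(L)$ functions $V_\nu$.

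We round the position of each piece and repeat the piece periodically within a window. Let $j_\nu:=2^\nu\lfloor j/2^\nu\rfloor$ and $\Pi_\nu:=Q^2\max(g,\ell_\nu)$. Define

$$\hat P_{jl}:=\sum_\nu\sum_aV_\nu(l-a),$$

where $a$ runs over the integers with $a\equiv j_\nu\pmod{\Pi_\nu}$ and $\lfloor a/H\rfloor=\lfloor j_\nu/H\rfloor$.

For fixed $\nu$ and fixed parity, the inner sum depends on $j$ only through the window and the residue of $j_\nu$. There are at most $2M/H$ windows and at most $\Pi_\nu/2^\nu\le Q^2g$ residues. So there are at most $2Q^3A^2$ distinct rows, and the bound on the rank follows.

We have $\hat P_{jl}/P_{jl}-1=\sum_\nu\sum_i\zeta^{\nu,i}_{jl}$, where

$$\zeta^{\nu,0}_{jl}:=\frac{V_\nu(l-j_\nu)-V_\nu(l-j)}{V(l-j)},\qquad\zeta^{\nu,i}_{jl}:=\frac{V_\nu(l-j_\nu-i\Pi_\nu)}{V(l-j)}\quad(i\ne0).$$

The second expression is read as zero if $j_\nu+i\Pi_\nu$ lies outside the window. The term $\zeta^{\nu,i}_{jl}$ vanishes unless $|l-j-i\Pi_\nu|\le3\ell_\nu$. Consequently, for given $\nu,j,l$ at most one $i$ contributes, and for given $\nu,i,l$ only $O(\ell_\nu)$ rows contribute.

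By (4.1), the logarithmic derivative of $V$ is at most $1/|q|$ in absolute value for $q\ne0$. Hence $\zeta^{\nu,0}_{jl}=O(1/Q)$, and its Lipschitz constant in $l$ is $O(1/\ell_\nu)$. For $\nu=0$ this term is zero.

If $i\ne0$ contributes, then $|i|\Pi_\nu/2\le|l-j|\le2H$. By (4.2),

$$\zeta^{\nu,i}_{jl}=O\Big(\frac1{\alpha Q\sqrt{|i|}}\Big).$$

For $\nu\ge1$, the Lipschitz constant in $l$ is of the order of this bound divided by $\ell_\nu$. For $\nu=0$ we use $Q\Delta/\ell_0\ge1$ instead. In all cases,

$$(\zeta^{\nu,i}_{jl}-\zeta^{\nu,i}_{jk})^2=O\Big(\frac{L^4\Delta}{Q\,\ell_\nu\,(1+|i|)}\Big).$$

Summing over $j$ and over $|i|\le M$ gives $O(L^5\Delta/Q)$ for each $\nu$. By the triangle inequality over $\nu$, the squared increments of the total relative error sum to $O(L^7\Delta/Q)$. Its entries are $O(L^3/Q)$. Taking logarithms preserves both bounds, so $\hat\zeta$ is small. □

The *color* $\kappa(j)$ of row $j$ consists of its parity, of $\lfloor j/H\rfloor$, and of $j$ modulo $Q^2g$. There are at most $4Q^3A^2$ colors. If $j\ne k$ have the same color, then $|j-k|=iQ^2g<H$ for some integer $i\ge1$. By (4.2),

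$$P_{j,k-1}=\Omega(Q\sqrt i\,)\ \text{ if } j<k,\qquad P_{j,k-1}=\Omega(\alpha Q\sqrt i\,)\ \text{ if } j>k.\tag{4.5}$$

Let $Z_{jl}:=1$ if $l<M$ and $\kappa(l+1)=\kappa(j)$, and let $Z_{jl}:=0$ otherwise. The rank of $Z$ is at most the number of colors. We now redefine $S$ by putting

$$S:=\hat P-2\alpha Z,\qquad S':=\hat P+\alpha Z.$$

By (4.5), $\sum_{j\ne l+1}(\alpha Z_{jl}/P_{jl})^2=O(L/Q^2)$ for each $l$. So there are small matrices $\zeta$ and $\zeta'$, equal to $\hat\zeta$ in the positions $(j,j-1)$, such that

$$S_{jl}=P_{jl}\exp(\zeta_{jl}),\qquad S'_{jl}=P_{jl}\exp(\zeta'_{jl})\qquad\text{for } l\ne j-1.\tag{4.6}$$

In the exceptional positions, $P_{j,j-1}$ and $\hat P_{j,j-1}$ are $(1+o(1))\alpha$, so

$$S_{j,j-1}=-(1+o(1))\alpha,\qquad S'_{j,j-1}=(2+o(1))\alpha.\tag{4.7}$$

Thus row $j$ of $S$ is negative in column $j-1$ and positive in all other columns.

### 4.3 Points and gradients

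Let $u^l\in\Re^{2M}$ consist of column $l$ of $\hat P$ followed by column $l$ of $S'$. These positive vectors span a space $\mathcal U$ of dimension $O(LQ^3A^2)$. The linear forms $t_j(u):=3u_j-2u_{M+j}$ satisfy $t_j(u^l)=S_{jl}$. Define

$$f_k(u):=\sum_{h=1}^{2M}\ln u_h+w\sum_{j\le k}\ln t_j(u),\qquad p_k:=\nabla f_k(u^k).$$

Let $\|\xi\|_k^2:=\sum_h(\xi_h/u^k_h)^2$, and let $\|\cdot\|_k^*$ be the dual norm.

The last assertion of the next lemma says that the pairs $(u^k,p_k)$ are cyclically monotone, in the sense of Rockafellar (1970), with a margin.

**Lemma 4.3** *For $k\ne l$ we have $\|u^l-u^k\|_k\le\sqrt{\Lambda\Delta}$ and $\|p_l-p_k\|_k^*\le w\sqrt{\Lambda\Delta}$. Further, there are numbers $G_0,\dots,G_M$ such that*

$$\mu_{kl}:=G_l-G_k-p_k^T(u^l-u^k)\quad\text{satisfies}\quad w\Delta/\Lambda\le\mu_{kl}\le w\Lambda\Delta.$$

**Proof:** By (4.4), Lemma 4.2 and (4.6), $\sum_h(u^l_h/u^k_h-1)^2=O(L^5\Delta)$. The exceptional rows $j=k+1$ and $j=l+1$ of $S'$ have ratios $O(\rho_j)$, so they do not affect this estimate. This gives the first bound.

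The first sum in $f_k$ contributes $\|u^k-u^l\|_l$ to $\|p_l-p_k\|_k^*$. Row $j$ of the second sum contributes two coordinates. After multiplication by the corresponding entries of $u^k$, they are $O(w|S_{jk}/S_{jl}-1|)$ if $j\le\min(k,l)$. For the next $\Delta$ rows they are $O(w(1+1/\rho_j))$, and for later rows they vanish. By (4.4) with $k$ and $l$ exchanged, their squares sum to $O(w^2L^5\Delta)$. This gives the second bound.

Now put

$$G_k:=\sum_h\ln u^k_h+w\Big(\frac k2+\sum_{j\le k}\zeta_{jk}\Big),\qquad\sigma_j:=\zeta_{jl}-\zeta_{jk}.$$

We have $\sum_{j\le l}\zeta_{jl}-\sum_{j\le k}\zeta_{jk}=\sum_{j\le k}\sigma_j+O(\alpha\Delta)$. For $j\le k$, (4.6) and (4.7) give $S_{jl}/S_{jk}\le\rho_je^{\sigma_j}$. Moreover

$$\rho_je^{\sigma_j}-1-\sigma_j=(\rho_j-1)+(\rho_j-1)(e^{\sigma_j}-1)+O(\sigma_j^2).$$

By Lemma 4.1 and the Cauchy–Schwarz inequality, the sum of these terms over $j\le k$ is at most $(l-k)/2-\Delta/L+O(\alpha\sqrt L\,\Delta)$. So the terms of $\mu_{kl}$ that carry the factor $w$ add up to at least $w\Delta/(2L)$.

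The other terms are $-\sum_h(\xi_h-1-\ln\xi_h)$, where $\xi_h:=u^l_h/u^k_h$. We use

$$0\le\xi-1-\ln\xi\le(\xi-1)(1-1/\xi)\qquad(\xi>0).\tag{4.8}$$

With the first bound and the Cauchy–Schwarz inequality, this shows that these terms add up to at least $-\Lambda\Delta$. Hence $\mu_{kl}\ge w\Delta/\Lambda$. Finally, $\mu_{kl}+\mu_{lk}=(p_l-p_k)^T(u^l-u^k)\le w\Lambda\Delta$. □

## 5 THE LOWER BOUND

We first construct initial inequalities that place the centers at the points $u^k$. Steering centers by auxiliary inequalities is familiar from Deza *et al.* (2006), although the construction here is different. We then replace each term $w\ln t_j$ by $w$ ordinary inequalities, all of which must be generated.

### 5.1 The initial relaxation

We introduce one more variable $\theta$ and use the Leray–Schauder theorem (Ortega and Rheinboldt, 1970) in the following form. Let $\mathcal O$ be a bounded open neighborhood of $0$ in a Euclidean space, and let $\Gamma$ map its closure continuously into that space. If $x\ne\lambda\Gamma(x)$ for all $x\in\partial\mathcal O$ and $\lambda\in[0,1]$, then $\Gamma$ has a fixed point in $\mathcal O$.

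**Lemma 5.1** *There are affine functions $r_0,\dots,r_M$ of $(u,\theta)$ and numbers $\theta_0,\dots,\theta_M$ such that, for each $k$, the point $(u^k,\theta_k)$ maximizes*

$$\Phi_k(u,\theta):=-\theta+f_k(u)+\sum_{i=0}^M\ln r_i(u,\theta).$$

**Proof:** The unknown is $x=(\beta_k,d_k,e_k)_{k=0}^M$, with $\beta_k,e_k\in\Re$ and $d_k\in\Re^{2M}$. Put $q_k:=p_k+d_k$ and $\theta_k:=G_k+e_k$, and let

$$r_i(u,\theta):=1+\beta_i+\theta-\theta_i-q_i^T(u-u^i),\qquad R_{ik}:=r_i(u^k,\theta_k).$$

Consider the open convex set of those $x$ for which, for all $k\ne l$,

$$|\beta_k|<1,\qquad|R_{kl}-\mu_{kl}|<\frac{w\Delta}{2\Lambda},\qquad\|q_l-q_k\|_k^*<2w\sqrt{\Lambda\Delta}.\tag{5.1}$$

It contains $0$, and on its closure $w\Delta/(2\Lambda)\le R_{kl}\le2w\Lambda\Delta$. Put $\pi_{ki}:=1/R_{ik}$ for $i\ne k$, and $\pi_{kk}:=0$. Then $\pi_k:=\sum_i\pi_{ki}=O(\Lambda L/w)$. Define

$$\Gamma(x):=\Big((1+\beta_k)\pi_k,\ \ \sum_i\pi_{ki}(q_k-q_i),\ \ \sum_{i\ne k}\ln R_{ik}\Big)_{k=0}^M.$$

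At a fixed point satisfying (5.1), all the $R_{ik}$ are positive, $\sum_i1/R_{ik}=1$ and $\sum_iq_i/R_{ik}=p_k$. These equations say that $\nabla\Phi_k(u^k,\theta_k)=0$, as required.

The map $\Gamma$ is bounded on the closure of the set (5.1). Let $\mathcal O$ be the intersection of this set with an open ball about $0$ whose radius exceeds $\sup\|\Gamma\|$. It suffices to show that a point of the closure with $x=\lambda\Gamma(x)$ satisfies (5.1) strictly. This is clear for the first inequality.

Fix $k\ne l$. We have the identity

$$R_{il}-R_{ik}=R_{kl}-R_{kk}-(q_i-q_k)^T(u^l-u^k).\tag{5.2}$$

Call $i$ *far* if $|i-k|\ge2\Delta$, and *near* otherwise. For far $i$, (5.2) and Lemma 4.3 give

$$|R_{il}-R_{ik}|=O\big(w\Lambda\sqrt{|i-k|\Delta}\,\big),\qquad R_{ik}R_{il}=\Omega\big(w^2|i-k|^2/\Lambda^2\big).\tag{5.3}$$

For the third inequality in (5.1), write

$$d_l-d_k=\lambda\pi_l(q_l-q_k)+\lambda\sum_i(\pi_{li}-\pi_{ki})(q_k-q_i).$$

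In the norm $\|\cdot\|_k^*$, the first term and the near terms total $O((\pi_k+\pi_l)w\sqrt{\Lambda\Delta})$. By (5.3), each far term is $O(\Lambda^3\sqrt{\Lambda\Delta}/|i-k|)$. Hence

$$\|d_l-d_k\|_k^*=O(\Lambda^3L\sqrt{\Lambda\Delta})=o(w\sqrt{\Lambda\Delta}),$$

and the third inequality is strict by Lemma 4.3.

For the second inequality, start from $R_{kl}-\mu_{kl}=1+\beta_k+e_l-e_k-d_k^T(u^l-u^k)$. By (5.2), this equals

$$1+\beta_k+\lambda\pi_k(R_{kl}-R_{kk})+\lambda\Big[\sum_{i\ne l}\ln R_{il}-\sum_{i\ne k}\Big(\ln R_{ik}+\frac{R_{il}}{R_{ik}}-1\Big)\Big].$$

The terms before the bracket are $O(\Lambda^2L\Delta)$. By (4.8) and (5.3), each far index contributes $O(\Lambda^4\Delta/|i-k|)$ to the bracket. There are fewer than $4\Delta$ near indices. Their logarithms are $O(L)$ each, and their ratios total $O(w\Lambda\Delta\pi_k)=O(\Lambda^2L\Delta)$. Altogether

$$|R_{kl}-\mu_{kl}|=O(\Lambda^4L\Delta)=O(L^{25}\Delta).$$

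Since $w/\Lambda\ge L^{26}$, the second inequality is strict as well. □

### 5.2 Forcing the order of the cuts

For each color $\kappa$ introduce variables $v^\kappa\in\Re^w$. Write $\tilde v^\kappa_i:=v^\kappa_i-\frac1w\sum_{i'}v^\kappa_{i'}$. The variables are now $u\in\mathcal U$, $\theta$ and $v$, and the objective is $-\theta$. The initial inequalities are

$$u_h\ge0,\qquad r_i(u,\theta)\ge0,\qquad-1\le v^\kappa_i\le1.\tag{5.4}$$

The other inequalities form $M$ blocks. Block $j$ is

$$t_j(u)+w^3\,\tilde v_i^{\kappa(j)}\ge0,\qquad i=1,\dots,w.\tag{5.5}$$

The point $(u^M,\theta_M,0)$ satisfies all the inequalities strictly.

**Lemma 5.2** *Let $1\le k\le M$. Let $J$ consist of (5.4), the blocks $1,\dots,k-1$, and a proper subset $E$ of block $k$, possibly empty. Then $F_J$ has a unique maximizer. This point violates the remaining inequalities of block $k$, and it satisfies those of all later blocks strictly.*

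**Proof:** Uniqueness follows from strict concavity. Let $\mathcal D\subset\mathcal U\times\Re$ be the closed ball of radius $1/100$ about $(u^{k-1},\theta_{k-1})$, in the norm given by the Hessian of $-\Phi_{k-1}$ at that point.

On $\mathcal D$, each slack occurring in $\Phi_{k-1}$ changes by at most one percent. On the boundary of $\mathcal D$, therefore, $\Phi_{k-1}$ is below its maximum by at least $10^{-4}/3$. By (4.6) and (4.7), we also have $|t_j(u)-S_{j,k-1}|\le P_{j,k-1}/10$ on $\mathcal D$. Hence

$$-1<t_k(u)<0,\qquad t_j(u)\ge P_{j,k-1}/2\quad\text{for } j\ne k.\tag{5.6}$$

Write $F_J=\Phi_{k-1}+\Psi$, where

$$\Psi:=\sum_{j<k}\sum_i\ln\Big(1+\frac{w^3\tilde v_i^{\kappa(j)}}{t_j(u)}\Big)+\sum_{i\in E}\ln\big(t_k(u)+w^3\tilde v_i^{\kappa(k)}\big)+\sum_{\kappa,i}\ln\big(1-(v_i^\kappa)^2\big).$$

For each $j<k$ the inner sum is nonpositive, because $\sum_i\tilde v_i^{\kappa(j)}=0$. So maximizing over $v$ gives $v^\kappa=0$ for every $\kappa\ne\kappa(k)$. By (4.5) and (5.6), the blocks $j<k$ of color $\kappa(k)$ contribute at least $-O(w^7L/Q^2)=-o(1)$. Uniformly on $\mathcal D$, therefore, $\max_v\Psi=\varphi(t_k(u))+o(1)$, where

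$$\varphi(t):=\max_{v\in\Re^w}\ \sum_{i\in E}\ln(t+w^3\tilde v_i)+\sum_i\ln(1-v_i^2).$$

The function $\varphi$ is nondecreasing. We claim that $\varphi(0)-\varphi(-1)=O(1/w)$. This is trivial if $E$ is empty.

Otherwise, the maximizer for $t=0$ is the analytic center of at most $3w$ inequalities. By symmetry it has $\tilde v_i=a>0$ for all $i\in E$. At any point, the slacks divided by those at the analytic center sum to the number of inequalities. Apply this at the point equal to $1$ on $E$ and $-1$ elsewhere, where $\tilde v_i\ge2/w$ on $E$ and all slacks are nonnegative. We get $|E|/a\le3w^2/2$. So

$$\varphi(-1)\ge\varphi(0)+|E|\ln\big(1-1/(w^3a)\big)=\varphi(0)-O(1/w),$$

which proves the claim.

The concave function $\max_vF_J$ thus equals $\Phi_{k-1}+\varphi(0)+o(1)$ on $\mathcal D$. It is larger at the center of $\mathcal D$ than anywhere on its boundary. So $F_J$ attains its maximum at a point with $(u,\theta)\in\mathcal D$.

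At this point the slacks of block $k$ sum to $wt_k(u)<0$. Those in $E$ are positive. The others are equal by symmetry, so they are negative. A later block $j$ of another color has all its slacks equal to $t_j(u)>0$. A later block of the same color has slacks at least $\Omega(\alpha Q)-2w^3>0$, by (4.5) and (5.6). □

**Theorem 5.1** *For all sufficiently large $m$, there are instances in dimension $m$ of each of the following kinds.*

1. *We have $b=0$, the set $J^0$ contains the inequalities $-1\le y_i\le1$ among others, and every run of Algorithm 1.1 executes Step 3 at least $m^{3/2}/(\ln m)^{O(1)}$ times.*
2. *We have $b\ne0$ and $|J^0|=O(m)$, and every run of Algorithm 1.1 adds $\Omega(m^{32/31})$ inequalities.*

**Proof:** Choose a basis of $\mathcal U$, and let $y$ collect all the variables. Add the inequalities $-K\le y_i\le K$ to (5.4), where $K$ is a large integer. This makes the initial relaxation bounded. For part 1, also replace the objective $-\theta$ by $K$ copies of the inequality $\theta\le K$.

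Up to a constant, these changes add to $F_J$ the terms $\sum_i\ln(1-y_i^2/K^2)$ and, in part 1, $\theta+K\ln(1-\theta/K)$. They tend to zero uniformly on compact sets as $K\to\infty$. By concavity, the centers converge to the maximizers of Lemma 5.2. That lemma concerns finitely many sets $J$ and its conclusions are strict inequalities, so it remains true for large $K$. Dividing the variables by $K$ gives the unit box.

By induction, every run completes the blocks one after another. It adds all $wM$ inequalities (5.5), and it executes Step 3 at least $M$ times. The dimension is $O(wQ^3A^2)=O(w^{13}A^2)$. It can be raised to any larger value by adding variables that occur only in box constraints.

For part 1, let $w$ be the least power of two exceeding $(4\ln A)^{32}$. Then $w\ge L^{32}$ for large $A$. Take $A$ as large as the dimension $m$ permits. This gives $M\ge A^3\ge m^{3/2}/(\ln m)^{O(1)}$.

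For part 2, let $A=w^9$ and choose $w$ so that $m=\Theta(w^{31})$. Then $M=w^{31}$, so $|J^0|\le3M+1+4m=O(m)$. The number of inequalities added is $wM=w^{32}$. □

## 6 CONCLUSIONS

Theorems 3.1 and 5.1 show that $N(m)=m^{3/2+o(1)}$. With the best choice of violated inequalities, the number needed to make an exact center feasible is bounded in terms of the dimension alone. In the worst case it exceeds the number needed for vertex solutions by a factor $m^{1/2+o(1)}$. The exponent comes from the proximity measure, which allows slacks to change, on average, no faster than the square root of their age.

The lower bound with exponent $3/2$ starts from a large relaxation. We have not determined the exponent when $J^0$ consists of the box alone. We have also not treated approximate centers, the dropping of constraints, or the centers of the reduced homogeneous model used in the implementation of Andersen *et al.* (1999), which depend on the scaling of the columns.
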